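\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}
\title{FRMC: Provable Mixed-Order Motif Clustering at a\\ Fourth Root of the Per-Edge Enumeration Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motif conductance scores a cluster by the small subgraphs that it cuts. For $k$-cliques, the standard provable methods enumerate all instances, which takes $O(m\delta^{k-2})$ time on a graph with $m$ edges and degeneracy $\delta$. Any multiplicative guarantee must at least detect a $k$-clique. We show that this obstacle disappears for the \emph{mixed-order} objective, which counts the cliques of all sizes from $2$ to $k$. For every fixed $k$ and every graph, our algorithm \textit{FRMC} computes a near-linear-size sample that preserves all cuts and volumes of this objective within $1\pm\varepsilon$, in time
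\[
\tO\big(m\,\delta^{c_k}\varepsilon^{-3}\big),\qquad c_k=\frac{\lfloor (k-2)^2/4\rfloor}{k-1}<\frac{k-2}{4}.
\]
Edge-and-triangle clustering therefore has a Cheeger-type guarantee in near-linear time, and cliques on up to seven vertices can be handled within the $\tO(m\delta)$ bound for listing triangles. The sample also gives an $O(\sqrt{\log n})$-approximation, and guarantees for pure $k$-clique conductance against clusters that are rich in $k$-cliques. The algorithm works for any simplicial complex given by a membership oracle. In that model we prove that the exponent $c_k$ is optimal for every $k$.
\end{abstract}

\noindent{\bf Keywords:} Higher-order Graph Clustering; Motif Conductance; Sparsification

\section{Introduction}

Graph clustering looks for vertex sets that are weakly attached to the rest of a network. Higher-order clustering measures this attachment with \emph{motifs}, such as triangles and larger cliques. Its standard objective is motif conductance, the number of motif instances cut by a cluster divided by its motif volume \cite{BGL,TPM}.

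The main cost of this model lies in finding the instances. The usual framework lists them, reweights the edges, and partitions the weighted graph. Lin, Jia, Wang, Zhao and Li \cite{PSMC} argued that this intermediate graph should be avoidable, since only the cluster is wanted. Their peeling algorithm \textit{PSMC} still visits every $k$-clique, in $O(m\delta^{k-2})$ time. Their variant \textit{PSMC+} uses cheap estimates and runs in near-linear time, but it has no guarantee. This leaves a basic question: \emph{how much of the enumeration is needed for provable clustering?}

For pure $k$-clique conductance there is a simple obstacle. Add a disjoint $k$-clique to a graph $G$. If $G$ has no $k$-clique, every cluster of finite conductance splits the added clique. If $G$ has one, the optimum is zero and no optimal cluster splits it. Hence any guarantee that vanishes with the optimum solves $k$-clique detection.

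This argument depends on ignoring all smaller cliques, even the edges. \emph{Mixed-order} clustering retains them. Ge, Lu and Peng \cite{GLP} studied it for edges and triangles, and their algorithm begins by finding all triangles. The mixed objective has more terms than the pure one, so it appears to be at least as expensive. We show that it is much cheaper, by giving the \underline{F}ourth-\underline{R}oot \underline{M}otif \underline{C}lustering algorithm \textit{FRMC}. A search for large cliques is slow when it meets many small cliques that do not extend. In the mixed objective those small cliques make the graph well connected, and a well-connected graph can be sampled at a low rate. Our contributions are as follows.

\stitle{A Sparsifier without Enumeration.} For every graph, \textit{FRMC} preserves all mixed-order cuts within $1\pm\varepsilon$ in time $\tO(m\delta^{c_k}\varepsilon^{-3})$ (Theorem~\ref{thm:main}). The exponents of $\delta$ compare as follows.
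\begin{center}
\begin{tabular}{l|cccccc}
\toprule
$k$ & 3&4&5&6&7&8\\
\midrule
Enumeration, $k-2$ & 1&2&3&4&5&6\\
\textit{FRMC}, $c_k$ & 0&$1/3$&$1/2$&$4/5$&1&$9/7$\\
\bottomrule
\end{tabular}
\end{center}
No fast matrix multiplication is used. On dense graphs the time is $\tO(n^{2+c_k})$. For every $k\ge4$ this is below the time to detect one $k$-clique by matrix multiplication \cite{NP}, which is at least $n^{2k/3}$ even if $\omega=2$.

\stitle{Provable Clustering Quality.} We obtain a Cheeger-type bound and an $O(\sqrt{\log n})$-approximation for mixed-order conductance (Theorem~\ref{thm:mixed}). Both hold for pure $k$-clique conductance when every smaller clique extends to a $k$-clique. On arbitrary graphs we approximate the pure conductance of every cluster that is rich in $k$-cliques, with an additive error (Theorem~\ref{thm:pure}).

\stitle{A Matching Lower Bound.} \textit{FRMC} only uses the fact that cliques are closed under taking subsets. For such families, given by a membership oracle, approximating conductance requires $\Omega(m\delta^{c_k})$ queries (Theorem~\ref{thm:lower}). For the cliques of an explicit graph we prove less: under Gap-ETH, the exponent for sparsification must be linear in $k$ (Theorem~\ref{thm:eth}).

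\section{Preliminaries}

\subsection{Problem Formulation}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertex. Fix a degeneracy order, which takes linear time to compute. Each vertex $v$ then has a set $N^+(v)$ of at most $\delta$ later neighbors.

The order $k\ge3$ is fixed, and constants may depend on it. The notation $\tO$ also hides a power of $\log n$ whose exponent does not depend on $k$. ``With high probability'' (w.h.p.) means with probability $1-n^{-C}$ for any prescribed constant $C$. Accuracy parameters are at least $n^{-O(1)}$. Arithmetic operations and draws from standard distributions take $\tO(1)$ time.

\begin{definition}[Complex]
A \emph{$k$-complex on $G$} is a family $\K$ of vertex sets of size at most $k$ that is closed under taking subsets and whose two-element members are exactly the edges of $G$. Its members of size at least two are its \emph{faces}.
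\end{definition}

Every face is a clique of $G$. We are given $G$ and can test membership in $\K$ in constant time. The main example is the \emph{clique complex}, which consists of all cliques on at most $k$ vertices. There a hash table of $E$ provides the test.

\begin{definition}[Mixed-Order Conductance]
Give each face $K$ a weight $a_K\in[\gamma,1]$, computable in constant time, where $\gamma>0$ is known. Let $\cut_a(S)$ be the total weight of the faces that meet both $S$ and $V\setminus S$. Put
\[
\vol_a(S)=\sum_{v\in S}\cut_a(\{v\}),\qquad
\phi_a(S)=\frac{\cut_a(S)}{\min\{\vol_a(S),\vol_a(V\setminus S)\}},\qquad \phi_a^*=\min_S\phi_a(S).
\]
\end{definition}

A ratio with denominator zero is infinite. We omit the subscript when all weights are $1$. We write $\cut_k$, $\vol_k$ and $\phi_k$ when only the $k$-vertex faces are counted. For the clique complex, $\phi_k$ is the motif conductance of \cite{BGL,PSMC}.

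\begin{definition}[Sparsifier]
The \emph{energy} of a hypergraph with weights $w_K$ is
\[
Q(x)=\sum_K w_K\max_{u,v\in K}(x_u-x_v)^2,\qquad x\in\mathbb R^V.
\]
An \emph{$\varepsilon$-sparsifier} is a reweighted subfamily whose energy lies in $(1\pm\varepsilon)Q(x)$ for every $x$.
\end{definition}

Indicator vectors show that a sparsifier preserves all cuts, and hence all volumes and conductances.

\stitle{Problem Statement.} Given $G$, $\K$ and $a$, compute a small $\varepsilon$-sparsifier of the weighted faces, and use it to find a cluster of small conductance.

\subsection{Existing Solutions and Their Shortcomings}

\subsubsection{Enumeration-based clustering}

Higher-order spectral clustering \cite{BGL,TPM} and its mixed-order version \cite{GLP} partition the \emph{clique expansion}, in which a hyperedge of weight $w$ adds $w$ to each pair of its vertices. \textit{PSMC} \cite{PSMC} instead deletes vertices greedily. Its stated bound $1/2+\phi_k^*/2$ stays above $1/2$ however good the best cluster is. All these methods pay for clique listing, whose classical bound is $O(m\delta^{k-2})$ \cite{CN}.

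\subsubsection{Sparsification-based clustering}

Kapralov et al.\ \cite{KMSST} construct motif cut sparsifiers after either listing the instances or counting them by matrix multiplication. For general hypergraphs, sampling by effective resistance is known to suffice \cite{BST,JLS,Lee}. We use the following form.

\begin{fact}[\cite{JLS}]\label{fact:sample}
Consider $n^{O(1)}$ hyperedges of size at most $k$ on $n$ vertices, with repetitions allowed and with weights $w_K>0$. Let $\sigma_K$ be $w_K$ times the largest effective resistance between two vertices of $K$ in the clique expansion.
\begin{enumerate}
\item[(a)] For a suitable $\rho_0=\tO(\varepsilon^{-2})$, keep each $K$ independently with a probability $p_K\ge\min\{1,\rho_0\sigma_K\}$ and give it weight $w_K/p_K$. The result is an $\varepsilon$-sparsifier w.h.p.
\item[(b)] Given a list of the hyperedges, an $\varepsilon$-sparsifier with $O(n\varepsilon^{-2}\log n)$ hyperedges can be found w.h.p.\ in time near-linear in the length of the list.
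\end{enumerate}
\end{fact}

Part (a) is the guarantee for Algorithm~1 of \cite{JLS}, with each hyperedge spread uniformly over its pairs in their Definition~1.1. Part (b) is their Theorem~1.

Part (a) remains true if some hyperedges instead receive weight $w_KN_K/\mu_K$, where the $N_K$ are independent Poisson variables with means $\rho_0\sigma_K\le\mu_K\le n^{O(1)}$. To see this, split $K$ into $M$ equal copies and keep each with probability $\mu_K/M$. The number kept is within total variation distance $\mu_K^2/M$ of $N_K$, and we may take $M$ to be a large power of $n$.

\begin{table}[t]
\centering
\caption{Clique-based clustering for fixed $k$, $\varepsilon$ and $\gamma$. Spectral methods are credited with a near-linear eigenvector solver.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Method & Objective & Guarantee & Time\\
\midrule
Spectral \cite{BGL,TPM} & triangles & $O(\sqrt{\phi^*})$ & $\tO(m\delta)$\\
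Mixed spectral \cite{GLP} & edges and triangles & $O(\sqrt{\phi^*})$ & $\tO(m\delta)$\\
\textit{PSMC} \cite{PSMC} & $k$-cliques & $1/2+\phi^*/2$ (as stated) & $O(m\delta^{k-2})$\\
\textit{PSMC+} \cite{PSMC} & $k$-cliques & none & $O(m)$\\
Motif sparsifier \cite{KMSST} & pure or mixed & all cuts & $\tO(\min\{m\delta^{k-2},n^{\omega\lceil k/3\rceil}\})$\\
\midrule
\textit{FRMC} & edges and triangles & all cuts & $\tO(m)$\\
\textit{FRMC} & cliques of size $\le k$ & all cuts & $\tO(m\delta^{c_k})$\\
\bottomrule
\end{tabular}
\end{table}

\stitle{Discussions.} Table~\ref{tab} summarizes these methods. Fact~\ref{fact:sample} shows that few faces are needed, but it does not say how to find them. We must sample faces independently and at known rates, with no list of the faces and no initial knowledge of the resistances.

\section{FRMC: The Proposed Solution}

\textit{FRMC} grows faces one vertex at a time in random search trees. Faces in the same tree are correlated, so we accept each face in only one vertex order. We choose this order so that few faces share a prefix. We first describe the sampler, assuming estimates of resistances and of face degrees, and then show how to compute both.

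\subsection{The \textit{FRMC} Algorithm}

\begin{definition}[Face Degree]
For a face $F$, let $D(F)\ge1$ be the number of faces containing $F$. Let $N(F)$ be the neighborhood in $G$ of a vertex of $F$ of minimum degree, and let $d(F)=|N(F)|$. A \emph{degree table} is a function $\hat D$ on faces with $D/A\le\hat D\le AD$, where $A$ is the constant of Lemma~\ref{lem:estimate}.
\end{definition}

\begin{definition}[Resistance Table]
For $0\le\lambda\le2n^k$, let $L_\lambda$ be the Laplacian of $G$ with edge weights $D(e)+\lambda$, and let $r(e)$ be the effective resistance between the ends of $e$ in this graph. A \emph{resistance table for $\lambda$} is a function $\hat r:E\to\{1,\frac12,\frac14,\dots\}$ with $r\le\hat r\le\kappa r$, where $\kappa=16k^4$. For a face $K$, put $\hat r(K)=\max_{e\subseteq K}\hat r(e)$.
\end{definition}

Thus $L_0$ is the Laplacian of the clique expansion of the unweighted faces. Since $n^{-O(1)}\le r(e)\le1$, a resistance table takes $O(\log n)$ values.

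\begin{definition}[Canonical Order]
The \emph{long pairs} of a face $K$ are obtained as follows. Start with the pairs attaining $\hat r(K)$. Repeatedly add any pair $e'\subseteq K$ such that $\hat r(e')\ge\hat r(e)/(4\kappa)$ for some pair $e$ already included.

In the \emph{canonical order} $(x_1,\dots,x_j)$ of $K$, the pair $\{x_1,x_2\}$ minimizes $\hat D$ among the long pairs. For $t\ge3$, the vertex $x_t$ minimizes $\hat D(\{x_1,\dots,x_{t-1},z\})$ over the remaining $z\in K$. Vertex identifiers break ties and order the first pair.
\end{definition}

Put $\zeta=(4\kappa)^{-k^2}$ and $E_R=\{e\in E:\hat r(e)\ge\zeta R\}$. The definition has two immediate consequences.
\begin{enumerate}
\item[(L1)] If $\hat r(K)=R$, every long pair of $K$ lies in $E_R$.
\item[(L2)] If $e$ is long in $K$ and a pair $e'\subseteq K$ has $r(e')\ge r(e)/4$, then $e'$ is long in $K$.
\end{enumerate}

\begin{definition}[Candidates and Search Trees]
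An \emph{$h$-candidate from $U\subseteq V$} is an $h$-tuple consisting of a vertex $v\in U$ and $h-1$ distinct vertices of $N^+(v)$, in any order.

A \emph{search tree} is specified by a set family, a root tuple whose vertex set is in the family, a pool of vertices, a rate $p$, and a target length $j$. Each node $(x_1,\dots,x_i)$ with $i<j$ \emph{tries} each pool vertex $z$ independently with probability $p$. The try creates the child $(x_1,\dots,x_i,z)$ if $z$ is new and the enlarged set is in the family. Only nodes of length $j$ are called \emph{leaves}.
\end{definition}

Every ordered $h$-clique inside $U$ is a candidate from $U$. There are $O(|U|\delta^{h-1})$ candidates, and $O(m\delta^{h-2})$ if $U=V$ and $h\ge2$. After $O(|U|)$ preprocessing we can draw a uniform candidate in $\tO(1)$ time, by choosing $v$ with probability proportional to $\binom{|N^+(v)|}{h-1}$.

To \emph{draw candidates at intensity $q$} means to take an independent $\mathrm{Poisson}(q)$ number of copies of each candidate. We do this with a Poisson number of uniform draws. We generate the tries of a node by geometric skips through the pool. Apart from preprocessing, the time is therefore $\tO(1)$ per draw and per try.

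\begin{algorithm}[t]
\caption{The sampling step of \textit{FRMC}}\label{alg}
\textbf{Input:} tables $\hat r$ and $\hat D$; parameters $\rho\ge1$ and $0<\eta\le1/2$\\
\textbf{Output:} a multiset of faces
\begin{algorithmic}[1]
\State $B\gets\lceil C_1/\eta\rceil$, with $C_1$ from the proof of Lemma~\ref{lem:dist}; \ $\tau\gets B\rho$
\For{each $j\in\{2,\dots,k\}$ and each value $R$ of $\hat r$}
\State $p\gets R^{1/(j-1)}$; \ $h\gets$ the largest integer in $[2,j]$ with $\delta^{h-2}\le1/R$
\State draw $h$-candidates from $V$ at intensity $\tau p^{h-1}$
\For{each drawn copy $(x_1,\dots,x_h)$ that forms a face and has $e=\{x_1,x_2\}\in E_R$}
\State grow a search tree in $\K$ from this root, with pool $N(e)$, rate $p$ and target $j$
\State call a leaf \emph{valid} if it is the canonical order of a face $K$ with $\hat r(K)=R$
\If{the number $\nu$ of valid leaves satisfies $1\le\nu\le B$}
\State with probability $\nu/B$, output the face of a uniformly random valid leaf
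\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the sampler. The exponent $c_k$ enters through the inequality
\begin{equation}\label{eq:exp}
\frac{bb'}{b+b'+1}\le c_k\qquad\text{for integers }b,b'\ge0\text{ with }b+b'\le k-2.
\end{equation}
Indeed, the left side is nondecreasing in each variable, and its maximum on $b+b'=k-2$ is $c_k$.

\subsection{Upper Bounds on Shared Prefixes}

\begin{lemma}[Resistance Budget]\label{lem:budget}
We have $\sum_eD(e)r(e)\le n$ and $\sum_eD(e)r(e)d(e)\le2m$. Consequently,
\begin{equation}\label{eq:budget}
\sum_{e\in E_R}D(e)\,d(e)=O(m/R).
\end{equation}
\end{lemma}

\begin{proof}
In each component, choose a spanning tree with probability proportional to the product of its weights $D(e)+\lambda$. By Kirchhoff's theorem \cite{LP}, the edge $e$ is chosen with probability $(D(e)+\lambda)r(e)\ge D(e)r(e)$. The forest has fewer than $n$ edges, which gives the first bound.

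Root each tree. For a forest edge $e$, the number $d(e)$ is at most the degree in $G$ of its child endpoint. Each vertex is a child at most once, so the sum of $d(e)$ over the forest is at most $2m$. Taking expectations gives the second bound. Finally, $r(e)\ge\zeta R/\kappa$ on $E_R$.
\end{proof}

\begin{lemma}[Common Neighbors]\label{lem:common}
Let $e=\{x,y\}$ be an edge and let $W$ be a set of common neighbors of $x$ and $y$. For each $z\in W$ there is an edge $e_z\in\{\{x,z\},\{y,z\}\}$ such that
\[
r(e_z)\ge r(e)/4\qquad\text{and}\qquad\sum_{z\in W}D(e_z)\le4/r(e).
\]
\end{lemma}

\begin{proof}
By Dirichlet's principle \cite{LP}, $1/r(e)$ is the minimum of $f^\top L_\lambda f$ over vectors with $f_x=1$ and $f_y=0$. Take a minimizer $f$. For each $z$, it changes by at least $1/2$ along one of the two edges, which we call $e_z$. These edges are distinct, so $\sum_zD(e_z)/4\le f^\top L_\lambda f=1/r(e)$. The same principle applied to $e_z$ gives $r(e_z)\ge(1/2)^2/(f^\top L_\lambda f)=r(e)/4$.
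\end{proof}

\begin{lemma}[Greedy Chains]\label{lem:greedy}
Let $\HH$ be a family of sets of size at most $k$, and let $D_\HH(F)$ count its members containing $F$. Let $F_{i_0}\subset\dots\subset F_i$ be sets with $|F_t|=t$. Let $\Y\subseteq\HH$ consist of sets containing $F_i$, and let $W=(\bigcup\Y)\setminus F_i$. Suppose that
\[
D_\HH(F_{t-1}\cup\{z\})\ge D_\HH(F_t)/A'\qquad\text{for all }z\in W\text{ and }i_0<t\le i.
\]
Then $|W|^{i-i_0}|\Y|\le(kA')^{i-i_0}D_\HH(F_{i_0})$.
\end{lemma}

\begin{proof}
Double counting gives $\sum_{z\in W}D_\HH(F_{t-1}\cup\{z\})\le kD_\HH(F_{t-1})$. Hence $|W|D_\HH(F_t)\le kA'D_\HH(F_{t-1})$. Chain these inequalities and use $|\Y|\le D_\HH(F_i)$.
\end{proof}

\begin{lemma}[Prefix Bound]\label{lem:prefix}
Let $2\le i<j\le k$. Among the $j$-vertex faces $K$ with $\hat r(K)=R$, at most $O(R^{-(j-i)/(j-1)})$ have a canonical order that begins with a given tuple $(x_1,\dots,x_i)$.
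\end{lemma}

\begin{proof}
Let $\Y$ be the family of these faces, and assume it is nonempty. Put $F_t=\{x_1,\dots,x_t\}$, $e=F_2$ and $W=(\bigcup\Y)\setminus F_i$. By (L1), $r(e)=\Omega(R)$.

Apply Lemma~\ref{lem:common} to $e$ and $W$. For $z\in W$, choose $K\in\Y$ containing $z$. By (L2), $e_z$ is long in $K$. Since $e$ is the first pair of the canonical order, $\hat D(e_z)\ge\hat D(e)$, and so $D(e_z)\ge D(e)/A^2$. Summing over $z$ gives
\[
|W|\,D(e)\le4A^2/r(e)=O(1/R).
\]
The rule for choosing $x_3,\dots,x_i$ gives the hypothesis of Lemma~\ref{lem:greedy} for the family of all faces, with $i_0=2$ and $A'=A^2$. Thus $|W|^{i-2}|\Y|=O(D(e))$, and hence $|W|^{i-1}|\Y|=O(1/R)$. Each member of $\Y$ is determined by $j-i$ vertices of $W$, so $|W|\ge|\Y|^{1/(j-i)}$. Therefore $|\Y|^{(j-1)/(j-i)}=O(1/R)$.
\end{proof}

\begin{lemma}[Other Leaves]\label{lem:other}
Consider a set of $j$-tuples, at most $\ell_i$ of which share any prefix of length $i$. Condition a search tree with root length $h$ on having a given one of them as a leaf. The expected number of its other leaves from the set is at most $\sum_{i=h}^{j-1}\ell_ip^{j-i}$.
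\end{lemma}

\begin{proof}
A tuple whose longest common prefix with the given one has length $i\ge h$ needs $j-i$ further tries. These are independent of the conditioning.
\end{proof}

\stitle{Implications of Lemmas~\ref{lem:prefix} and~\ref{lem:other}.} At rate $p=R^{1/(j-1)}$, the prefix bound is $O(p^{-(j-i)})$. A valid leaf therefore shares its tree with only $O(1)$ other valid leaves in expectation. This holds for every face, which matters because a small cut may depend on a few atypical faces.

\subsection{Estimation of Face Degrees}

\begin{lemma}\label{lem:estimate}
There is a constant $A$ with the following property. Given a face $F$, in time $\tO(d(F)\delta^{c_k})$ we can compute a number that w.h.p.\ lies in $[D(F)/A,\,AD(F)]$.
\end{lemma}

\begin{proof}
Write $U=N(F)$, $d=|U|$ and $D=D(F)$. The family $\Lambda=\{X\subseteq V\setminus F:F\cup X\in\K\}$ is closed under subsets. It has $D$ members, and each is a clique inside $U$.

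\emph{A test for a threshold $Z\ge1$.} For each $j=1,\dots,k-|F|$, put $p=Z^{-1/j}$ and let $h$ be the largest integer in $[1,j]$ with $\delta^{h-1}\le Z$. Draw $h$-candidates from $U$ at intensity $p^h$. From each copy whose vertex set is in $\Lambda$, grow a search tree in $\Lambda$ with pool $U$, rate $p$ and target $j$. Stop and answer \emph{large} if a leaf appears or if the number of draws and tries exceeds $C_0d\delta^{c_k}$. Otherwise answer \emph{small}.

We analyze the process as if it never stopped early. Each ordering of an $i$-element member of $\Lambda$, for $h\le i\le j$, then appears $p^i$ times in expectation. Let $C$ be a large constant.

\emph{Suppose $D\le Z/C$.} The expected number of leaves is at most $k!\,D/Z\le1/8$. For each $j$, since $Z\ge\delta^{h-1}$, the expected number of draws is
\[
O\big(d\delta^{h-1}Z^{-h/j}\big)=O\big(d\,\delta^{(h-1)(j-h)/j}\big).
\]
Tries occur only if $h<j$, and then $Z<\delta^h$. Their expected number is at most
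\[
\sum_{i=h}^{j-1}i!\,Dp^i\cdot pd=O\big(dZ^{(j-h-1)/j}\big)=O\big(d\,\delta^{h(j-h-1)/j}\big).
\]
Both bounds are $O(d\delta^{c_k})$ by \eqref{eq:exp}. For large $C_0$, Markov's inequality shows that the answer is \emph{small} with probability at least $3/4$.

\emph{Suppose $D\ge CZ$.} For some $j\ge1$, the family $\HH$ of $j$-element members of $\Lambda$ has size $\Gamma Z$ with $\Gamma\ge C/(2k)\ge1$. For the analysis, order each member of $\HH$ greedily: start with the empty prefix, and always add the vertex that minimizes $D_\HH$ of the enlarged prefix.

Let $\Y$ be the members sharing a given prefix of length $i$, where $1\le i<j$. Lemma~\ref{lem:greedy}, with $i_0=0$ and $A'=1$, gives $|W|^i|\Y|\le k^i\Gamma Z$. Since $|\Y|\le|W|^{j-i}$, we get $|\Y|=O((\Gamma Z)^{(j-i)/j})$.

Let $Y$ count the leaves that are greedy orders, so that $\mathbb EY=\Gamma Zp^j=\Gamma$. This is a compound Poisson variable. Its variance is the sum, over all possible roots, of $p^h$ times the second moment of the number of greedy leaves in one tree. By Lemma~\ref{lem:other},
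\[
\operatorname{Var}Y\le\Gamma\Big(1+\sum_{i=h}^{j-1}O\big(\Gamma^{(j-i)/j}\big)\Big)=O(\Gamma^{2-1/j}).
\]
Chebyshev's inequality gives $\Pr[Y=0]=O(\Gamma^{-1/j})\le1/4$ for large $C$. So the answer is \emph{large} with probability at least $3/4$.

\emph{The estimate.} For each power of two $1\le Z\le2Cn^k$, take the majority of $O(\log n)$ independent tests. Return the first $Z$ whose majority is \emph{small}. W.h.p.\ it lies between $D/C$ and $2CD$, so $A=2C$ suffices.
\end{proof}

We assign independent random bits to the estimate of each face. The value $\hat D(F)$ is computed when first needed and then stored. There are at most $n^k$ faces, so w.h.p.\ these bits define a valid degree table on all faces. The table is independent of the other random choices of Algorithm~\ref{alg}.

\subsection{Distribution and Cost of the Sample}

In this subsection, fix valid tables $\hat r$ and $\hat D$.

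\begin{lemma}\label{lem:dist}
Let $N_K$ be the number of times Algorithm~\ref{alg} outputs $K$. The $N_K$ are independent Poisson variables, and their means satisfy $(1-\eta)\rho\hat r(K)\le\mu_K\le\rho\hat r(K)$.
\end{lemma}

\begin{proof}
In each iteration, the candidates have independent Poisson numbers of copies. Each copy independently outputs at most one face. Poisson splitting shows that the $N_K$ are independent and Poisson.

A face $K$ can be output only in the iteration with $j=|K|$ and $R=\hat r(K)$, and only from the length-$h$ prefix of its canonical order. This prefix is a candidate and passes Line~5 by (L1). The later vertices all lie in the pool, and all longer prefixes are faces. So a tree with this root contains the canonical order with probability $p^{j-h}$. Call this event $\mathcal E$. Then
\[
\mu_K=\tau p^{h-1}\cdot p^{j-h}\cdot\frac{\Pr[\nu\le B\mid\mathcal E]}{B}=\rho R\,\Pr[\nu\le B\mid\mathcal E].
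\]
Lemmas~\ref{lem:prefix} and~\ref{lem:other} give $\mathbb E[\nu-1\mid\mathcal E]\le C_1$ for a constant $C_1$. Hence $\Pr[\nu>B\mid\mathcal E]\le C_1/B\le\eta$.
\end{proof}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg} takes expected time $\tO(m\delta^{c_k}\rho/\eta)$, including the evaluations of $\hat D$.
\end{lemma}

\begin{proof}
There are $O(\log n)$ iterations, and $\tau=O(\rho/\eta)$. Fix $j$ and $R$.

\emph{Draws.} Since $R\le\delta^{-(h-2)}$, their expected number is
\[
O\big(\tau m\delta^{h-2}R^{(h-1)/(j-1)}\big)=O\big(\tau m\,\delta^{(h-2)(j-h)/(j-1)}\big).
\]

\emph{Tries.} These occur only if $h<j$, and then $1/R<\delta^{h-1}$. For $e\in E_R$, the expected number of nodes of length $i$ with first pair $e$ is at most $i!\,D(e)\tau p^{i-1}$. This is where we use that $D(e)$ counts faces of \emph{all} sizes. Each such node with $i<j$ makes $p\,d(e)$ tries in expectation. Summing over $h\le i<j$ and using \eqref{eq:budget}, we get
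\[
O(\tau mp^h/R)=O\big(\tau mR^{-(j-1-h)/(j-1)}\big)=O\big(\tau m\,\delta^{(h-1)(j-1-h)/(j-1)}\big).
\]
By \eqref{eq:exp}, the bounds for draws and tries are both $O(\tau m\delta^{c_k})$.

\emph{Validity tests.} A leaf whose face has $\hat r(K)\ne R$ is rejected in constant time. Any other face $K$ appears as a leaf at most $k!\,\tau R$ times in expectation. Its canonical order depends on $O(1)$ values $\hat D(F)$. Each such $F$ contains a long pair $e$ of $K$, so $d(F)\le d(e)$ and $e\in E_R$. By Lemma~\ref{lem:estimate} and \eqref{eq:budget}, the expected cost is
\[
\tO\Big(\tau R\,\delta^{c_k}\sum_K\ \sum_{e\subseteq K,\ e\in E_R}d(e)\Big)
=\tO\Big(\tau R\,\delta^{c_k}\sum_{e\in E_R}D(e)d(e)\Big)=\tO(\tau m\delta^{c_k}).\qedhere
\]
\end{proof}

\subsection{Iterative Update of the Resistances}

It remains to obtain a resistance table. \textit{FRMC} starts with a large $\lambda$, for which $L_\lambda$ is close to a multiple of the Laplacian of $G$, and then halves $\lambda$ repeatedly. This device comes from iterative row sampling and streaming sparsification \cite{LMP,KLMMS}.

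\begin{theorem}\label{thm:main}
Fix $k\ge3$. Given a graph $G$, a $k$-complex on $G$ with face weights in $[\gamma,1]$, and $0<\varepsilon<1$, \textit{FRMC} computes w.h.p.\ an $\varepsilon$-sparsifier with $O(n\varepsilon^{-2}\log n)$ faces in time
\[
\tO\big(m\,\delta^{c_k}\gamma^{-1}\varepsilon^{-3}\big),\qquad c_k=\frac{\lfloor(k-2)^2/4\rfloor}{k-1}.
\]
\end{theorem}

\begin{proof}
Let $\lambda_0$ be the power of two in $[n^k,2n^k)$. We process $\lambda=\lambda_0,\lambda_0/2,\dots,1,0$ in turn. Consecutive values $\lambda,\lambda'$ satisfy $L_{\lambda'}\preceq L_\lambda\preceq2L_{\lambda'}$. In the last step this uses $D(e)\ge1$. We maintain an explicit weighting of $E$ whose Laplacian $L'$ satisfies
\begin{equation}\label{eq:inv}
L_\lambda/(2k^2)\preceq L'\preceq2k^2L_\lambda .
\end{equation}
Initially we give each edge weight $\lambda_0$. This works because $D(e)\le n^k$.

\emph{From $L'$ to a table.} The algorithm of Spielman and Srivastava \cite{SS} takes $\tO(m)$ time and w.h.p.\ overestimates every edge resistance of $L'$ by a factor between $1$ and $2$. Multiply its estimates by $2k^2$, round up to a power of two, and cap at $1$. By \eqref{eq:inv}, this is a resistance table for $\lambda$.

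\emph{From a table to the next $L'$.} Let $\lambda\ge1$. Consider the hypergraph consisting of all faces with weight $1$ and an extra copy of each edge with weight $\lambda$. Its clique expansion has Laplacian $L_\lambda$, so $\sigma_K\le\hat r(K)$ for each face. Keep all the extra edges. Run Algorithm~\ref{alg} with $\eta=1/2$ and a sufficiently large $\rho=\tO(1)$, and give $K$ weight $N_K/(\rho\hat r(K))$.

By Lemma~\ref{lem:dist} and the Poisson form of Fact~\ref{fact:sample}(a), the weights $N_K/\mu_K$ would give a $\frac12$-sparsifier w.h.p. Our weights are between $1/2$ and $1$ times these. So the energy of our sample is between $1/4$ and $3/2$ times the true energy. The quadratic form of a clique expansion is between $1$ and $k^2/2$ times the corresponding energy. Hence the clique expansion of the sample has a Laplacian between $L_\lambda/(2k^2)$ and $k^2L_\lambda$. It satisfies \eqref{eq:inv} for the next value $\lambda'$.

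\emph{The final sample.} Let $\lambda=0$. The clique expansion of the faces with weights $a_K$ has Laplacian at least $\gamma L_0$, so now $\sigma_K\le\hat r(K)/\gamma$. Run Algorithm~\ref{alg} with $\eta=\varepsilon/4$ and a sufficiently large $\rho=\tO(\gamma^{-1}\varepsilon^{-2})$. The weights $a_KN_K/\mu_K$ give an $\varepsilon/4$-sparsifier w.h.p. We use the computable weights $a_KN_K/(\rho\hat r(K))$, which differ from them by factors in $[1-\varepsilon/4,1]$. Finally, apply Fact~\ref{fact:sample}(b) with accuracy $\varepsilon/4$. The three errors together stay within $1\pm\varepsilon$.

\emph{Time.} There are $O(\log n)$ calls to Algorithm~\ref{alg}, and Lemma~\ref{lem:cost} bounds their expected times. Restart a call whenever it exceeds twice that bound. W.h.p.\ each call finishes within $O(\log n)$ attempts. Each attempt would be correct w.h.p.\ if run to completion, so a union bound finishes the proof.
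\end{proof}

\section{Theoretical Evaluation}

We evaluate \textit{FRMC} by proofs and report no experiments. Its constants grow quickly with $k$, and we have not optimized them.

\subsection{Efficiency: The Exponent Is Optimal}

For $k=3$ the running time is already near-linear. For larger $k$, even a polylogarithmic approximation requires the exponent $c_k$ in the oracle model.

\begin{theorem}\label{thm:lower}
Fix $k\ge4$. For every large $t$ and every $1\le\alpha\le t^{1/3}$, there is a graph $G$ with $m=\Theta(t^2)$ and $\delta=\Theta(t)$ for which the following holds. Suppose that a randomized algorithm, for every $k$-complex on $G$, returns a set $S$ with $\phi(S)\le\alpha\phi^*$ with probability at least $1/2$. Then it makes $\Omega(m\delta^{c_k}/\alpha)$ membership queries in the worst case.
\end{theorem}

\begin{proof}
Put $j=\lfloor k/2\rfloor\ge2$ and $s=\lceil(C\alpha t^{j-1})^{1/(k-1)}\rceil$, where $C$ is a large constant. Then $s\to\infty$ and $s=o(\sqrt t)$. The graph consists of a clique $U$ on $t$ vertices and $t$ further disjoint cliques $B_1,\dots,B_t$ on $s$ vertices each. One vertex $u_i$ of each block $B_i$ is joined to all of $U$. Thus $m=\Theta(t^2)$ and $\delta=\Theta(t)$.

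Choose independent uniform $s$-subsets $P_1,\dots,P_t$ of $U$. The complex $\K_0$ consists of the following sets of size at most $k$:
\begin{enumerate}
\item[(1)] all subsets of $U$ and all subsets of each block;
\item[(2)] the sets $\{u_i\}\cup X$ with $X\subseteq U$ and $|X|<j$;
\item[(3)] the sets $\{u_i\}\cup X$ with $X\subseteq P_i$ and $|X|\ge j$.
\end{enumerate}
The complex $\K_i$ omits the sets of type (3) for the single index $i$. All of these are $k$-complexes on $G$.

\emph{An approximate solution for $\K_i$ reveals $i$.} Each block has volume $\Theta(s^k)$, and its complement has larger volume. In $\K_i$ we have $\cut(B_i)=O(t^{j-1})$, so $\phi^*=O(1/(C\alpha s))$. Let $S$ be a nonempty proper subset other than $B_i$ and its complement. By complementing, assume that $b=|S\cap U|\le t/2$.

If $b\ge1$, then $S$ cuts $\Omega(bt^{k-1})$ faces inside $U$. Only $O(ts^k)=O(t^{k-1})$ faces are not inside $U$, so $\vol(S)=O(bt^{k-1})$. Thus $\phi(S)=\Omega(1)$.

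If $b=0$, suppose that $S$ meets $b'$ blocks. Then $\vol(S)=O(b's^k)$. A block split by $S$ contributes $\Omega(s^{k-1})$ cut faces of type (1). A block other than $B_i$ that is contained in $S$ contributes $\Omega(s^{k-1})$ cut faces of type (3). Since $S\ne B_i$, at least $b'/2$ blocks contribute, and $\phi(S)=\Omega(1/s)$.

The implied constants do not depend on $C$. For large $C$, the only $\alpha$-approximate solutions are therefore $B_i$ and its complement.

\emph{Finding $i$ takes many queries.} Suppose the algorithm makes at most $T$ queries. Run it on each of $\K_0,\dots,\K_t$ with the same random bits. A query \emph{concerns $i$} if it is $\{u_i\}\cup X$ with $X\subseteq U$ and $j\le|X|<k$. It \emph{hits} if also $X\subseteq P_i$. The runs on $\K_0$ and $\K_i$ agree until a query concerning $i$ hits.

The run on $\K_i$ is independent of $P_i$, so each of its queries concerning $i$ hits with probability at most $(s/t)^j$. Put $q=\lfloor(t/s)^j/10\rfloor$. The first $q$ such queries include a hit with probability at most $1/10$. If they do not and the runs still differ, then the run on $\K_0$ makes more than $q$ queries concerning $i$. This happens for at most $T/q$ indices. Also, the output on $\K_0$ is a correct answer for at most one $\K_i$. Averaging the success probability over $i$ gives
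\[
\frac12\le\frac1t+\frac1{10}+\frac{T}{tq}.
\]
Hence $T=\Omega(t(t/s)^j)=\Omega(t^{1+j(k-j)/(k-1)}/\alpha)$. Since $j(k-j)=\lfloor(k-2)^2/4\rfloor+k-1$, the exponent of $t$ is $2+c_k$.
\end{proof}

These complexes are not clique complexes, so an algorithm that exploits the structure of graphs might improve $c_k$. Conditionally, it cannot make the exponent for sparsification sublinear in $k$.

\begin{theorem}\label{thm:eth}
Assume randomized Gap-ETH. There is a constant $c>0$ such that, for all large $k$, no $O(n^{ck})$-time algorithm computes a $\frac12$-sparsifier of the clique complex w.h.p.
\end{theorem}

\begin{proof}
Chalermsook et al.\ \cite{CCK} prove the following under this hypothesis. There is $c'>0$ such that, for all sufficiently large $\ell$ and all $k\ge\ell$, no $O(N^{c'\ell})$-time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those with no $\ell$-clique.

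Take $\ell=\lfloor k/3\rfloor$ and replace each vertex by $N$ pairwise nonadjacent copies, so that $n=N^2$. The clique complex has at least $N^{3\ell}$ faces in the first case and $O(N^{2\ell})$ in the second. A sparsifier approximates $\vol(V)$, which is within a factor $k$ of the number of faces, so it distinguishes the cases. Thus $c=c'/8$ suffices.
\end{proof}

\subsection{Effectiveness: Guarantees for the Cluster}

We apply known partitioning algorithms to the sparsifier.

\begin{fact}\label{fact:part}
Consider an explicit hypergraph with $\tO(n)$ hyperedges of size at most $k$ and polynomially bounded weights. The following can be found w.h.p.
\begin{enumerate}
\item[(a)] A set of conductance $O(\sqrt{\phi^*})$, in $\tO(n)$ time.
\item[(b)] For any fixed $\theta>0$ and polynomially bounded vertex weights $\pi\ge0$, a set that minimizes $\cut(S)/\min\{\pi(S),\pi(V\setminus S)\}$ within a factor $O(\sqrt{\log n})$, in $O(n^{1+\theta})$ time.
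\end{enumerate}
\end{fact}

Part (a) is a Cheeger sweep of an approximate Fiedler vector \cite{ST} of the clique expansion, whose cuts and volumes are within a factor $k^2$ of those of the hypergraph. Part (b) is due to Lau, Tung and Wang \cite{LTW}, using almost-linear-time maximum flow \cite{CKL}.

\begin{theorem}\label{thm:mixed}
For fixed $k$ and $\gamma$, a set $S$ with $\phi_a(S)=O(\sqrt{\phi_a^*})$ can be found w.h.p.\ in time $\tO(m\delta^{c_k})$. With $O(n^{1+\theta})$ additional time, we obtain $\phi_a(S)=O(\sqrt{\log n})\,\phi_a^*$.
\end{theorem}

\begin{proof}
A $\frac12$-sparsifier changes every conductance by a factor of at most $3$. Apply Theorem~\ref{thm:main} and Fact~\ref{fact:part}, taking $\pi$ to be the degrees in the sparsifier.
\end{proof}

We now return to pure motif conductance. Call a nonempty proper set $T$ \emph{$\beta$-rich} if $\vol_k(X)\ge\beta\vol(X)$ for both $X=T$ and $X=V\setminus T$. For triangles, this asks that the vertices on each side have, in total, $\Omega(\beta)$ incident triangles per incident edge.

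\begin{theorem}\label{thm:pure}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] If every face lies in a $k$-vertex face, then Theorem~\ref{thm:mixed} holds with $\phi_k$ in place of $\phi_a$.
\item[(b)] For any complex and any $\beta,\xi\in(0,1]$, in time $\tO(m\delta^{c_k}/(\beta\xi)+n^{1+\theta})$ we can find a set $S$ such that
\[
\phi_k(S)=O(\sqrt{\log n})\,\big(\phi_k(T)+\xi\big)\qquad\text{for every $\beta$-rich set }T.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, let $a$ be $1$ on the $k$-vertex faces and $\gamma$ on the others.

(a) Take $\gamma=2^{-k}$. Every cut face lies in a cut $k$-vertex face, which has fewer than $2^k$ subfaces. So $\cut_k\le\cut_a\le2\cut_k$, and the same holds for volumes.

(b) Take $\gamma=\beta\xi/36$. Compute $\frac12$-sparsifiers for the weights $a$ and for unit weights. For a vertex $v$, let $y$ and $z$ be its respective degrees in them, and put $g=\vol_k(\{v\})$ and $f=\vol(\{v\})$. Then
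\[
g/2\le y\le\tfrac32(g+\gamma f),\qquad f/2\le z\le\tfrac32f.
\]
Set $\pi(v)=y$ if $y\ge6\gamma z$, and $\pi(v)=0$ otherwise. In the first case $3\gamma f\le y$, which gives $\gamma f\le g$ and $y\le3g$. In the second case $g\le2y<18\gamma f$. In both cases,
\[
(g-18\gamma f)/2\le\pi(v)\le3g.
\]

Let $\psi(S)$ be the cut of $S$ in the first sparsifier, divided by $\min\{\pi(S),\pi(V\setminus S)\}$. The upper bound on $\pi$ gives $\phi_k(S)\le6\psi(S)$ for every $S$. If $T$ is $\beta$-rich, then each of its sides $X$ satisfies $\pi(X)\ge\vol_k(X)/4$ and $\cut(T)\le\vol(X)\le\vol_k(X)/\beta$. Since $\cut_a(T)\le\cut_k(T)+\gamma\cut(T)$, we get $\psi(T)\le6(\phi_k(T)+\xi)$. Now apply Fact~\ref{fact:part}(b) to $\psi$.
\end{proof}

\section{Related Work}

\stitle{Higher-order Clustering and Sparsification.} Motif conductance was introduced in \cite{BGL,TPM}, and the edge-and-triangle objective is studied in \cite{GLP}. The goal of clustering without the motif-weighted graph, with degeneracy as the parameter, comes from \cite{PSMC}. The closest sparsification result is \cite{KMSST}. It covers all small connected motifs, preserves each of them separately, and outputs a subgraph. Ours concerns the sum over a complex and outputs weighted faces, at a much lower cost. Jiang and Peng \cite{JP} accelerate triangle sparsification through quantum triangle listing. Our use of effective resistances rests on \cite{SS,BST,JLS,Lee}.

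\stitle{Approximate Counting.} Scanning the smaller neighborhood of an edge goes back to Chiba and Nishizeki \cite{CN}, and Lemma~\ref{lem:budget} applies their charging argument to a random spanning forest. The closest technique to ours is that of Eden, Ron and Seshadhri \cite{ERS}. They grow ordered cliques one vertex at a time and assign cliques to orders with light prefixes. We adopt both ideas. Their algorithm estimates one global count, may leave some cliques unassigned, and costs as much as enumeration when $k$-cliques are scarce. Our order depends on resistances and covers every face, as is needed to preserve all cuts.

Clinch et al.\ \cite{CGMW} combine enumeration and sampling to obtain square-root savings for self-reducible counting problems. An exponent close to $k/4$ also occurs in the work of Dell, Lapinskas and Meeks \cite{DLM}. They estimate the number of edges of a uniform hypergraph with a different oracle, which reports whether a vertex set contains an edge. To our knowledge, neither the near-linear bound for edges and triangles nor the bound $\tO(m\delta^{c_k})$ was known before.

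\section{Conclusion}

Including the smaller cliques in the objective makes provable motif clustering cheaper. \textit{FRMC} preserves all mixed-order cuts in near-linear time for triangles. For every fixed order, it reduces the per-edge cost from $\delta^{k-2}$ to less than its fourth root, up to logarithmic factors. The exponent is optimal for complexes given by a membership oracle. It remains open whether it is optimal for the clique complex of an explicit graph, and in particular whether $k=4$ can be done in near-linear time.

\begin{thebibliography}{99}\small
\bibitem{BST} N. Bansal, O. Svensson, L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. FOCS 2019.
\bibitem{BGL} A. R. Benson, D. F. Gleich, J. Leskovec. Higher-order organization of complex networks. \emph{Science} 353, 2016.
\bibitem{CCK} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. FOCS 2017.
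\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
\bibitem{CN} N. Chiba, T. Nishizeki. Arboricity and subgraph listing algorithms. \emph{SIAM J. Comput.} 14, 1985.
\bibitem{CGMW} K. Clinch, S. Gaspers, S. Mackenzie, Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393.
\bibitem{DLM} H. Dell, J. Lapinskas, K. Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. ICALP 2024.
\bibitem{ERS} T. Eden, D. Ron, C. Seshadhri. Faster sublinear approximations of $k$-cliques for low arboricity graphs. arXiv:1811.04425; SODA 2020.
\bibitem{GLP} Y. Ge, H. Lu, P. Peng. Mixed-order spectral clustering for networks. arXiv:1812.10140.
\bibitem{JLS} A. Jambulapati, Y. P. Liu, A. Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. arXiv:2209.10539; STOC 2023.
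\bibitem{JP} S. Jiang, P. Peng. Quantum algorithms for triangle cut sparsification. arXiv:2606.06287.
\bibitem{KLMMS} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
\bibitem{KMSST} M. Kapralov, M. Makarov, S. Silwal, C. Sohler, J. Tardos. Motif cut sparsifiers. arXiv:2204.09951; FOCS 2022.
\bibitem{LTW} L. C. Lau, K. C. Tung, R. Wang. Fast algorithms for directed graph partitioning using flows and reweighted eigenvalues. SODA 2024.
\bibitem{Lee} J. R. Lee. Spectral hypergraph sparsification via chaining. STOC 2023.
\bibitem{LMP} M. Li, G. L. Miller, R. Peng. Iterative row sampling. FOCS 2013.
\bibitem{PSMC} L. Lin, T. Jia, Z. Wang, J. Zhao, R.-H. Li. PSMC: Provable and scalable algorithms for motif conductance based graph clustering. arXiv:2406.07357.
\bibitem{LP} R. Lyons, Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
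\bibitem{NP} J. Ne\v{s}et\v{r}il, S. Poljak. On the complexity of the subgraph problem. \emph{Comment. Math. Univ. Carolin.} 26, 1985.
\bibitem{SS} D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{ST} D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.
\bibitem{TPM} C. Tsourakakis, J. Pachocki, M. Mitzenmacher. Scalable motif-aware graph clustering. arXiv:1606.06235; WWW 2017.
\end{thebibliography}
\end{document}
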